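\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{\LARGE\bf Near-Optimal Planning of Risky Package Deliveries\\ for a Fleet of Identical Agents Over Multiple Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a dispatcher who has $m$ identical agents and is offered the same $n$ package deliveries in each of $K$ epochs. Every delivery carries a reward and an independent, positive risk of losing the agent for good. Routes are fixed within an epoch, and the survivors are reassigned between epochs. Wilson, Hudack and Sundaram solved the case $m=1$ with a greedy algorithm. With two agents the problem is NP-hard. We compute a possibly randomized policy that earns a $1-\eps$ fraction of the adaptive optimum in $O(n\log n)+2^{\poly(1/\eps)}$ arithmetic operations, a bound independent of $m$ and $K$. No fully polynomial scheme exists unless P${}={}$NP. For $K\ge2$ we also compute, in $O(n\log n+nmK)$ operations, a randomized policy that earns a $1-O(\log K/K)$ fraction of the reward available to a dispatcher who reacts to every failure immediately. The order $\log K/K$ in this comparison is tight.
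\end{abstract}

\section{INTRODUCTION}

A drone that supplies a disaster area or a contested region may not come back, and each loss reduces what can be delivered on all later days. Wilson, Hudack and Sundaram \cite{WHS} modeled this tradeoff for one agent and $n$ packages that are offered again in each of $K$ epochs. They proved that an optimal plan sorts the packages by a reward-to-risk ratio and serves those above a threshold that depends on the epoch. Their algorithm is an $O(n\log n)$ sort followed by a backward recursion over the epochs. They proposed multi-agent variants as future work.

The case of several agents and a single epoch is known as the Unreliable Job scheduling Problem. The ratio rule, which goes back to Mitten \cite{Mitten}, still orders each agent's work, but dividing the work is NP-hard even for two agents \cite{ADPS}. The best published guarantee we know for an arbitrary number of agents is the factor $0.8531$ of Agnetis and Lidbetter \cite{AL}. Recent work adds selection costs on one machine \cite{ALPS}, and constant factors are known for related hiring problems with parallel offers \cite{PGR,EM}. We know of no earlier guarantee for the delivery problem with several agents and several epochs. There the worth of a plan depends on the whole distribution of the number of survivors, and errors made in single epochs can accumulate over a very long horizon.

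In this paper we extend the finite horizon result of \cite{WHS} to any number $m$ of identical agents. As in that work, the package set is the same in every epoch and failures are independent. We assume that every delivery has positive risk, and we allow randomized policies. Theorem~\ref{thm:main} gives a $(1-\eps)$-optimal policy in $O(n\log n)+2^{\poly(1/\eps)}$ arithmetic operations. For fixed accuracy, the cost is thus that of sorting the packages, whatever the fleet size and horizon. Theorem~\ref{thm:gap} shows that the worst-case relative loss from reacting to failures only between epochs is $\Theta(\log K/K)$. Its upper bound holds uniformly in the fleet size, rewards and risks, and is attained in $O(n\log n+nmK)$ operations.

Our results differ from the single-epoch literature in that they compete with policies that adapt to attrition, and in that they quantify how a longer horizon makes the problem easier. Several tools are borrowed. Our upper bound is a fluid relaxation as in revenue management \cite{GvR}, and the recursion for marginal values is classical \cite{DLR,LH}. Tracking the ratio of remaining resources to remaining time appears in \cite{AG}. Bundling small jobs and enumerating patterns is standard in scheduling \cite{AAWY}. Feeding stored outcomes to a policy that expects immediate feedback is the queue method of Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}.

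\section{Problem Formulation}

A depot offers packages $1,\dots,n$ in each of $K$ epochs. To attempt package $j$, an agent flies to its destination and back. It survives each leg independently with probability $\rho_j\in(0,1)$, and earns $r_j\ge0$ on reaching the destination. A failure costs $\theta\ge0$ and removes the agent permanently.

A \emph{route} is an ordered list of distinct packages, which an agent attempts until it finishes or fails. A \emph{plan} $P$ for $s$ agents consists of $s$ disjoint, possibly empty, routes. At the end of an epoch the dispatcher learns the outcome of every attempt. A \emph{policy} chooses each epoch's plan from the history, possibly at random. Rewards are always counted net of failure costs.

\begin{problem}[Risk-Aware Multi-Agent Package Delivery (RMPD)]\label{prob:main}
Given $m$ agents and $K$ epochs, find a policy of maximum expected reward.
\end{problem}

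The case $m=1$ is the finite horizon problem of \cite{WHS}. Let $R(\cdot)$ denote the expected reward of a route or plan, $Q(\sigma)$ the failure probability of route $\sigma$, and $F(P)$ the random number of failures under $P$. The optimum with $s$ agents and $k$ epochs satisfies $V_0=0$ and
\begin{equation}\label{eq:bellman}
V_k(s)=\max_P\big\{R(P)+\E V_{k-1}(s-F(P))\big\}.
\end{equation}
We also use a stronger benchmark.

\begin{problem}[RMPD with Immediate Feedback]\label{prob:imm}
Maximize the expected reward when attempts are made one at a time, in any order, and each outcome is seen before the next attempt is chosen. Each package may still be attempted only once per epoch.
\end{problem}

We write $W_k(s)$ for the optimum of Problem~\ref{prob:imm}. Put
\[
q_j=1-\rho_j^2,\qquad z_j=\frac{r_j\rho_j}{q_j}-\theta,\qquad w_j=q_jz_j .
\]
We call $z_j$ the \emph{value} of package $j$. It is the reward-to-risk ratio of \cite{WHS} minus $\theta$. An attempt of $j$ has expected reward $w_j$ and fails with probability $q_j$. Hence in both problems the expected reward equals
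\begin{equation}\label{eq:id}
\E\sum_{\text{attempts}}w_j=\E\sum_{\text{failed attempts}}z_j .
\end{equation}

The dispatcher may \emph{simulate} an attempt of $j$ instead of making it: it tosses a private coin and retires the agent with probability $q_j$. Such coins can be tossed before the epoch starts, so this is possible in both problems. Simulating all packages with $z_j\le0$ does not decrease (\ref{eq:id}). We therefore delete them and assume $z_1\ge\dots\ge z_n>0$.

The route $(i,j)$ earns $q_iq_j(z_i-z_j)$ more than $(j,i)$ and has the same failure probability. By adjacent exchanges, sorting a route by index never hurts, as in \cite[Lemma 1]{WHS}.

Running times count arithmetic operations, comparisons and roundings. All constants in $O(\cdot)$ are absolute.

\section{Near-Optimal Package Delivery Plans}

By (\ref{eq:id}), a fleet can be viewed as a budget of failures to be spent on packages of high value.

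\begin{definition}[Fluid Reward]
The \emph{mass} of a set of packages is the sum of its $q_j$. Append dummy packages $j>n$ with $q_j=1/2$ and $z_j=0$, which are never flown. Let $M_j=q_1+\dots+q_j$ and $M_0=0$. Set $z(\lambda)=z_j$ for $\lambda\in(M_{j-1},M_j]$, and let $x_j(\lambda)$ be the fraction of $(M_{j-1},M_j]$ that lies in $(0,\lambda]$. Define
\[
\varphi(\lambda)=\int_0^\lambda z(t)\,dt,\qquad \Lambda=\frac mK,\qquad \Phi=K\varphi(\Lambda).
\]
\end{definition}

Note that $\sum_jx_j(\lambda)q_j=\lambda$ and $\sum_jx_j(\lambda)w_j=\varphi(\lambda)$. Since $z(\cdot)$ is non-increasing, $\lambda z(\lambda)\le\varphi(\lambda)$ and $\varphi(c\lambda)\le c\varphi(\lambda)$ for $c\ge1$.

\begin{lemma}\label{lem:fluid}
For $s\ge1$ and $1\le k'\le k$,
\begin{gather*}
\tfrac14k\varphi(s/k)\le V_k(s)\le W_k(s)\le k\varphi(s/k),\\
W_{k'}(s)\ge (k'/k)W_k(s).
\end{gather*}
\end{lemma}
\begin{proof}
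Routes can be flown one after another, so $V_k\le W_k$. The expected numbers $y_j$ of failures on package $j$ satisfy $y_j\le kq_j$ and $\sum_jy_j\le s$. Hence $\sum_jz_jy_j\le k\varphi(s/k)$.

For the lower bound, in each epoch select every $j$ independently with probability $x_j(s/k)/2$ and assign it to a uniformly random one of the $s$ original agents. The other assignments to that agent have expected total mass at most $1/2$ over the whole mission. So a selected package is attempted with probability at least $1/2$.

Finally, follow an optimal $k$-epoch policy, flying a uniformly random set of $k'$ epochs and simulating the rest. This earns $(k'/k)W_k(s)$.
\end{proof}

In the next two subsections, $1/\eps$ is an integer larger than a suitable absolute constant. A policy is \emph{good} if it earns at least $V_K(m)-O(\eps)\Phi$. By Lemma~\ref{lem:fluid}, a good policy earns $(1-O(\eps))V_K(m)$.

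\subsection{Long Horizons}

A large fleet can follow plans chosen in advance. Let $|P|$ be the number of nonempty routes in $P$.

\begin{lemma}\label{lem:fixed}
Let $m\ge\eps^{-3}$, and let $P_1,\dots,P_K$ be fixed plans with
\begin{equation}\label{eq:slack}
|P_h|+\sum_{t<h}\E F(P_t)\le(1-\eps)m\quad\text{for all }h.
\end{equation}
Executing them in order until too few agents remain earns at least $(1-\eps)\sum_hR(P_h)$.
\end{lemma}
\begin{proof}
Sample the outcomes of all plans in advance. The sum $\sum_{t<h}F(P_t)$ consists of independent Bernoulli variables and has variance at most $m$. By Kolmogorov's inequality, with probability at least $1-1/(\eps^2m)\ge1-\eps$ none of its partial sums exceeds its mean by more than $\eps m$. In that event $P_h$ is executed. The event is independent of the outcomes in epoch $h$.
\end{proof}

To \emph{split} a set of packages of mass $\mu$, fill routes one at a time and close a route when its mass reaches $\eps$. This gives at most $1+\mu/\eps$ routes, and each package is attempted with probability at least $1-\eps$.

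\begin{lemma}\label{lem:LL}
If $K\ge\eps^{-9}$ and $m\ge\eps^{-3}$, a good policy can be computed in $O(n)$ operations.
\end{lemma}
\begin{proof}
Let $K'=\lfloor(1-3\eps)K\rfloor$. Schedule package $j\le n$ in the first $\lceil x_j(\Lambda)K'\rceil$ epochs, and split each epoch's packages. At most one $x_j(\Lambda)$ is fractional. So each epoch has mass at most $\Lambda+1$, and the total mass is at most $(1-3\eps)m+1$. Each plan has at most $1+(\Lambda+1)/\eps\le2\eps m-1$ routes. Thus (\ref{eq:slack}) holds, and the policy earns at least $(1-\eps)^2K'\varphi(\Lambda)=(1-O(\eps))\Phi$.
\end{proof}

For a small fleet the fluid bound need not be accurate. We instead reduce the horizon to a bounded number of decisions.

\begin{lemma}\label{lem:LS}
If $K\ge\eps^{-9}$ and $m<\eps^{-3}$, a good policy can be computed in $n\poly(1/\eps)$ operations.
\end{lemma}
\begin{proof}
Let $\lambda=\Lambda/\eps^2$, $z^\circ=z(\lambda)$ and $S=\{j:z_j>z^\circ\}$. Then $S$ has mass at most $\lambda$, and $mz^\circ\le mz(\Lambda)\le\Phi$. Let $W'$ denote the optimum of Problem~\ref{prob:imm} for the package set $S$ with reduced values $z'_j=z_j-z^\circ$. By (\ref{eq:id}), and by simulating the packages outside $S$,
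\begin{equation}\label{eq:salvage}
W_K(m)\le mz^\circ+W'_K(m).
\end{equation}
We collect the two terms separately.

Divide the start of the mission into $N=\eps^{-8}$ blocks of $L=\lfloor(1-\eps)K/N\rfloor$ epochs. Then $(1-2\eps)K\le NL\le(1-\eps)K$ and $L\lambda\le\eps^3$. Put
\[
H(y)=L\sum_{j\in S}q_j(z'_j-y)^+ ,
\]
so that $NH(0)\le K\varphi(\lambda)\le\Phi/\eps^2$. For a function $U$ write $\Delta U(s)=U(s)-U(s-1)$, with $\Delta U(0)=\infty$. Define
\[
U_0=0,\qquad U_{i+1}(s)=U_i(s)+H(\Delta U_i(s)).
\]
The function $H$ is non-increasing, while $y+H(y)$ is non-decreasing because $L\lambda\le1$. So $\Delta U_i\ge0$ implies $\Delta U_{i+1}\ge H(0)-H(0)=0$, and every $U_i$ is non-decreasing.

Consider a block that starts with $s\ge1$ agents and is followed by $i$ blocks. Track the reduced reward plus $U_i$ of the number of living agents. Up to and including the first failure, an attempt of $j$ changes this quantity by $q_j(z'_j-\Delta U_i(s))$ in expectation. Under any policy on $S$, these changes total at most $H(\Delta U_i(s))$. A failure occurs in the block with probability at most $\eps^3$, and later attempts add at most $H(0)$. Induction over the blocks gives
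\[
W'_{NL}(m)\le U_N(m)+N\eps^3H(0)\le U_N(m)+\eps\Phi .
\]

In this block, our policy sends one agent on the route $\{j\in S:z'_j>\Delta U_i(s)\}$ in every epoch. After a failure it waits for the next block. Each planned attempt takes place with probability at least $1-\eps^3$, so the tracked quantity rises by at least $H(\Delta U_i(s))-\eps^3H(0)$ in expectation. The reduced reward over all blocks is therefore at least
\[
U_N(m)-\eps\Phi\ge W'_{NL}(m)-2\eps\Phi\ge W'_K(m)-4\eps\Phi,
\]
where we used Lemma~\ref{lem:fluid} and $W'_K(m)\le\Phi$.

If $z^\circ=0$, we are done by (\ref{eq:salvage}). Otherwise, in each remaining epoch select every $j$ independently with probability $x_j(\lambda)$ and assign it to a uniformly random one of the $m$ original agents. An agent survives these epochs with probability at most $\exp(-\eps K\lambda/m)=e^{-1/\eps}\le\eps$. Every package the policy ever attempts has $z_j\ge z^\circ$. By (\ref{eq:id}), it earns at least $(1-\eps)mz^\circ+W'_K(m)-4\eps\Phi$, and is good by (\ref{eq:salvage}). The table $U_i(s)$ takes $O(nmN)$ operations.
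\end{proof}

\subsection{Short Horizons}

When $K$ is bounded, the division of packages among agents matters. We reduce the routes to a bounded family of patterns.

Fix $\delta\le1/2$ with $1/\delta$ an integer, and put $\beta=\delta^2$ and $Z=\Phi/(\delta m)$. Call package $j$ \emph{premium} if $z_j>Z$, and \emph{ordinary} otherwise. The premium packages have mass at most $\delta\Lambda$, since otherwise $\varphi(\Lambda)>\delta\Lambda Z=\Phi/K$. Let $w^*$ be the sum of their $w_j$.

\begin{definition}[Items and Types]
Let $B=(1-\beta^4)^{-1/\beta^4}\in[e,4]$. An ordinary package has \emph{class} $\lfloor z_j/(\beta Z)\rfloor\in\{0,\dots,1/\beta\}$ and \emph{load} $-\log_B(1-q_j)$. It is \emph{small} if its load is below $\beta^3$. In each class, group the small packages greedily into \emph{bundles} of load in $[\beta^2,\beta^2+\beta^3)$, discarding a remainder of load below $\beta^2$.

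An \emph{item} is a bundle or an ordinary package that is not small. The \emph{nominal load} of a bundle is $\beta^2$. That of any other item is its load rounded down to a multiple of $\beta^4$ and capped at $1/\beta$. The \emph{type} of an item is its class together with its nominal load.
\end{definition}

There are $O(\beta^{-6})$ possible types. Unless an item was capped, its load is at most $1+\beta$ times its nominal load. Forming the items requires only comparisons of survival probabilities with integer powers of $1-\beta^4$, and takes $n\poly(1/\delta)$ operations.

\begin{definition}[Patterns]
A \emph{pattern} $p$ is a multiset of types of total nominal load at most $2/\beta$. If $\hat A_c$ is its nominal load in classes $c$ and above, put
\[
\hat Q(p)=1-B^{-\hat A_0},\qquad \hat R(p)=\beta Z\sum_{c=1}^{1/\beta}\big(1-B^{-\hat A_c}\big).
\]
A list of patterns is \emph{feasible} if in total it uses no type more often than there are items of that type.
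\end{definition}

A pattern has at most $2\beta^{-4}$ elements, so there are $2^{\poly(1/\delta)}$ patterns.

\begin{lemma}\label{lem:pattern}
(a) For every plan $P=(\sigma_1,\dots,\sigma_s)$ with $s\le m$, there is a feasible list $p_1,\dots,p_s$ with $\hat Q(p_i)\le Q(\sigma_i)$ and
\[
R(P)\le w^*+\sum_i\hat R(p_i)+O(\delta\Phi).
\]
(b) Every feasible list $p_1,\dots,p_s$ is realized by disjoint routes $\sigma_i$ of ordinary packages with $R(\sigma_i)\ge\hat R(p_i)$ and $Q(\sigma_i)\le\hat Q(p_i)+O(\beta)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a route of ordinary packages in non-increasing order of class, with load $A_c$ in classes $c$ and above. It fails on a package of class at least $c$ with probability $1-B^{-A_c}$. By (\ref{eq:id}),
\begin{equation}\label{eq:layer}
0\le R(\sigma)-\beta Z\sum_{c=1}^{1/\beta}\big(1-B^{-A_c}\big)\le\beta Z .
\end{equation}
Next, suppose that $0\le\hat A\le A$, and that either $\hat A\ge1/\beta$ or $A\le(1+\beta)(\hat A+2\beta)$. Then
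\begin{equation}\label{eq:close}
B^{-\hat A}-B^{-A}=O(\beta).
\end{equation}
Indeed, the difference is at most $e^{-1/\beta}$ in the first case, and at most $B^{-\hat A}(A-\hat A)\ln B=O(\beta)(1+\hat A)e^{-\hat A}$ in the second.

(a) Remove the premium packages and sort each route. This loses at most $w^*$ and raises no failure probability. Let $A_c$ denote the loads of a resulting route. In each route and class, replace the small packages, of total load $\mu$ say, by $\lfloor\mu/(\beta^2+\beta^3)\rfloor$ bundles. Enough bundles exist, because a class with $b$ bundles has total small load below $(b+1)(\beta^2+\beta^3)$. List the items of the route by non-increasing class, and discard everything after the nominal load first reaches $1/\beta$.

The result is a pattern with $\hat A_c\le A_c$ for all $c$, which gives the bound on $\hat Q$. If $\hat A_c<1/\beta$, then no item of class at least $c$ was capped or discarded, and so
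\[
A_c\le(1+\beta)\big(\hat A_c+(1+1/\beta)\beta^2\big)\le(1+\beta)(\hat A_c+2\beta).
\]
By (\ref{eq:layer}) and (\ref{eq:close}), each route earns at most $\hat R(p_i)+O(\beta Z)$. Finally, $m\beta Z=\delta\Phi$.

(b) Choose distinct items of the required types and order each route by non-increasing class. Then $A_c\ge\hat A_c$, and either $\hat A_0\ge1/\beta$ or $A_0\le(1+\beta)\hat A_0$. Apply (\ref{eq:layer}) and (\ref{eq:close}).
\end{proof}

\begin{lemma}\label{lem:SL}
If $K<\eps^{-9}$, there is a threshold $m_0\le\poly(1/\eps)$, depending only on $K$ and $\eps$, such that for $m\ge m_0$ a good policy can be computed in $n\poly(1/\eps)+2^{\poly(1/\eps)}$ operations.
\end{lemma}
\begin{proof}
Take $\delta=\eps^2/K$. Let $n_\tau$ be the number of items of type $\tau$, and let $p_\tau$ be the multiplicity of $\tau$ in $p$. Consider the linear program that maximizes $\sum_{h,p}\hat R(p)y_{h,p}$ over $y\ge0$ subject to
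\begin{align*}
\sum_pp_\tau y_{h,p}&\le n_\tau&&\text{for all }h,\tau,\\
\sum_py_{h,p}+\sum_{t<h}\sum_p\hat Q(p)y_{t,p}&\le m&&\text{for all }h .
\end{align*}
Let $\Gamma$ be its optimum and $d=\poly(1/\eps)$ its number of constraints. Set $m_0=d/(\eps\delta)\ge\eps^{-3}$.

Apply Lemma~\ref{lem:pattern}(a) to the plans of an optimal policy, and let $y_{h,p}$ be the expected number of living agents with pattern $p$ in epoch $h$. The first constraints hold by feasibility. The second hold because the living and the failed agents number $m$ together, and $\hat Q(p_i)\le Q(\sigma_i)$. Hence
\[
V_K(m)\le Kw^*+\Gamma+O(\eps\Phi).
\]

Find an optimal basic solution $y$ by enumerating the $2^{\poly(1/\eps)}$ bases. It has at most $d$ nonzero entries. Form $P_h$ by realizing $\lfloor(1-5\eps)y_{h,p}\rfloor$ copies of each pattern $p$ and splitting the premium packages into further routes. By Lemma~\ref{lem:pattern}(b), the left side of (\ref{eq:slack}) is at most
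\[
(1-5\eps)m+O(\beta Km)+(1+\delta\Lambda/\eps)+\delta m\le(1-\eps)m .
\]
Since $\hat R\le Z$ and $dZ\le\eps\Phi$,
\[
\sum_hR(P_h)\ge(1-\eps)Kw^*+(1-5\eps)\Gamma-\eps\Phi .
\]
Lemma~\ref{lem:fixed} completes the proof.
\end{proof}

\begin{lemma}\label{lem:SS}
If $K<\eps^{-9}$ and $m<m_0$, a good policy can be computed in $n\poly(1/\eps)+2^{\poly(1/\eps)}$ operations.
\end{lemma}
\begin{proof}
Now take $\delta=\eps/(mK)$. For $1\le s\le m$ and every feasible list of $s$ patterns, realize the list and put all premium packages at the front of the first route. This gives a menu of $2^{\poly(1/\eps)}$ plans. First compute the reward and survival probability of every item and of the premium list. Then $R$ and the distribution of $F$ take $\poly(1/\eps)$ operations per menu plan, so we can solve (\ref{eq:bellman}) over the menu within the stated time.

Let $P$ attain the maximum in (\ref{eq:bellman}). Let $\tilde P$ be the menu plan for the list given by Lemma~\ref{lem:pattern}(a). As $R(P)\le\Phi$,
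\[
R(\tilde P)\ge(1-\delta\Lambda)\Big(w^*+\sum_i\hat R(p_i)\Big)\ge R(P)-O(\delta m\Phi).
\]
Each route of $\tilde P$ is more likely to fail than its counterpart in $P$ by at most $O(\beta)$, plus $\delta\Lambda$ for the first route. Coupling route by route gives $F(\tilde P)\le F(P)$ except with probability $O(\delta m)$. On $\{0,\dots,m\}$ the function $V_{k-1}$ is non-decreasing with values in $[0,\Phi]$. Therefore
\[
R(\tilde P)+\E V_{k-1}(s-F(\tilde P))\ge V_k(s)-O(\delta m\Phi).
\]
By induction on $k$, the best menu policy loses $O(K\delta m\Phi)=O(\eps\Phi)$.
\end{proof}

Algorithm~\ref{alg:main} combines the four cases.

\begin{algorithm}[h]
\KwIn{An instance of RMPD and an accuracy $\eps$}
\KwResult{A good policy}
Delete packages with $z_j\le0$, sort the rest, and compute $\Phi$\;
\eIf{$K\ge\eps^{-9}$}{
Use Lemma~\ref{lem:LL} if $m\ge\eps^{-3}$, and Lemma~\ref{lem:LS} otherwise\;}{
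Use Lemma~\ref{lem:SL} if $m\ge m_0$, and Lemma~\ref{lem:SS} otherwise\;}
\caption{Approximation Scheme for RMPD}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance of RMPD and every $\eps\in(0,1)$, a possibly randomized policy with expected reward at least $(1-\eps)V_K(m)$ can be computed in
\[
O(n\log n)+2^{\poly(1/\eps)}
\]
arithmetic operations. Unless P${}={}$NP, no deterministic algorithm finds a $(1-\eps)$-optimal plan in time polynomial in the input length and $1/\eps$, even for $K=1$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with $\eps$ reduced by a constant factor. A term $n\,g(1/\eps)$ with $g$ a polynomial is at most $n\log_2n$ unless $n<2^{g(1/\eps)}$, so it is absorbed in the stated bound.

The second claim is a routine reduction from 3-Partition \cite{GJ}, in the spirit of \cite{ADPS}. We are given integers $b_1,\dots,b_{3m}\in(b/4,b/2)$ with sum $mb$, where $b$ is polynomially bounded. Put $\omega=1-1/b$, $\rho_j=\omega^{b_j}$, $r_j=q_j/\rho_j$ and $\theta=0$. Then $z_j=1$, and any plan can be extended without loss to use all packages. If the $b_j$ on route $i$ sum to $L_i$, the plan earns $m-\sum_i\omega^{2L_i}$. This equals $m(1-\omega^{2b})$ when all $L_i=b$. Otherwise some $L_i\ge b+1$ and some $L_i\le b-1$, and by convexity the reward is smaller by at least $\omega^{2b}(\omega^{-1}-\omega)^2\ge1/(16b^2)$. So accuracy $\eps=1/(32mb^2)$ decides the instance.
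\end{proof}

The policy is returned as a rule that generates each epoch's plan when it is needed. For rational data, all numbers computed have length polynomial in the input length and $1/\eps$. Algorithm~\ref{alg:main} is therefore an efficient polynomial-time approximation scheme even when $m$ and $K$ are written in binary.

\subsection{The Cost of Delayed Feedback}

We now compare RMPD with Problem~\ref{prob:imm}. Let $U$ be non-decreasing and concave on the nonnegative integers, with $U(0)=0$. The option of attempting package $j$ before receiving $U$ is worth
\[
T_jU(s)=U(s)+q_j\big(z_j-\Delta U(s)\big)^+ .
\]
Considering the three possible positions of $z_j$ gives, for $s\ge1$,
\begin{multline}\label{eq:median}
\Delta T_jU(s)=(1-q_j)\Delta U(s)\\
+q_j\operatorname{median}\{\Delta U(s),z_j,\Delta U(s-1)\}.
\end{multline}
Thus $\Delta U(s)\le\Delta T_jU(s)\le\Delta U(s-1)$, so $T_jU$ is again non-decreasing and concave. For a dummy package, $T_jU=U$.

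\begin{lemma}\label{lem:rec}
For $k\ge1$, $W_k=T_1T_2\cdots T_nW_{k-1}$.
\end{lemma}
\begin{proof}
We first show $T_jT_iU\le T_iT_jU$ for $i<j$. Consider the optimal threshold rule that decides on $j$ and then on $i$. If it never attempts one of them, it can be run in the other order. Otherwise it attempts $j$, and by concavity it attempts $i$ after a success. If it also attempts $i$ after a failure, both packages are always attempted and their order is irrelevant. If not, it flies the route $(j,i)$, and the route $(i,j)$ is at least as good.

Now induct on the number of packages available in the epoch. A policy that starts with $j$ earns at most $T_j$ applied to the sorted composition for the other packages. The operators are monotone, so adjacent exchanges move $T_j$ to its sorted position without loss.
\end{proof}

The next lemma locates the marginal worth of an agent. Let $X_{k,j}$ be a sum of independent Bernoulli variables, $k$ with each of the means $q_1,\dots,q_j$.

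\begin{lemma}\label{lem:marg}
For $u\ge1$,
\begin{align*}
\Delta W_k(u)&\ge z_j\Pr(X_{k,j}\ge u)&&(j\ge1),\\
\Delta W_k(u)&\le z_{j+1}+k\varphi(M_j)\Pr(X_{k,j}\ge u-1)&&(j\ge0).
\end{align*}
\end{lemma}
\begin{proof}
The right side of (\ref{eq:median}) is non-decreasing in $z_j$ and in the marginals of $U$. Lower the first $j$ values to $z_j$ and all others to $0$. The optimum becomes $z_j\E\min(u,X_{k,j})$, which gives the first bound.

For the second, raise every value below $z_{j+1}$, and every marginal of $W_0$, to $z_{j+1}$. Recursion (\ref{eq:median}) commutes with subtracting a constant from all values and marginals. Hence $\Delta W_k(u)\le z_{j+1}+\Delta W'_k(u)$, where $W'$ is the optimum for the values $(z_i-z_{j+1})^+$. Let $G=k\sum_{i\le j}q_i(z_i-z_{j+1})\le k\varphi(M_j)$. Then $W'_k(u)\le G$. Attempting packages $1,\dots,j$ as long as agents remain shows $W'_k(u-1)\ge G\Pr(X_{k,j}<u-1)$.
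\end{proof}

With few agents, immediate feedback is easy to imitate.

\begin{lemma}\label{lem:few}
For $s,k\ge1$, there is an RMPD policy that earns at least $W_k(s)-\min(s-1,k)\varphi(s/k)$.
\end{lemma}
\begin{proof}
If $s>k$, doing nothing suffices by Lemma~\ref{lem:fluid}. Otherwise follow the optimal policy of Lemma~\ref{lem:rec} for $k-s+1$ epochs. Send one agent along the attempts that this policy would make in the rest of its current epoch if none failed. After a failure, resume from that point in the next real epoch. At most $s-1$ resumptions are needed. The reward is $W_{k-s+1}(s)$, and Lemma~\ref{lem:fluid} gives the claim.
\end{proof}

For $s=1$ nothing is lost, and we recover the optimal plan of \cite{WHS}. Larger fleets are handled in phases. Fix $K\ge2$ and define
\[
\eta(s,k)=50\left(\sqrt{\ln(sK)/s}+1/k\right).
\]

\begin{lemma}\label{lem:phase}
Let $k\le K$ and $\eta=\eta(s,k)\le1/10$. Put $\lambda=s/k$ and $\ell=\lfloor k/4\rfloor$. There is an RMPD policy for $\ell$ epochs that starts with $s$ agents and retains $s'$ agents, such that always $s'\le0.8s$ and $s'/(k-\ell)\le(1+\eta)\lambda$, and
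\[
\E\big[\text{reward}+W_{k-\ell}(s')\big]\ge W_k(s)-O(\varphi(\lambda)).
\]
\end{lemma}
\begin{proof}
We have $k\ge500$, $\eta s\ge50\max(1,\lambda)$ and $\eta^2s\ge2500\ln(sK)$. Put $\lambda^\pm=(1\pm\eta)\lambda$ and $x_j^\pm=x_j(\lambda^\pm)$. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr(|X-\E X|\ge y)\le2e^{-y^2/(2\E X+y)}
\end{equation}
for sums $X$ of independent Bernoulli variables.

\emph{Step 1: a virtual fleet that loses agents at a steady rate.}
The virtual fleet starts with $s$ agents, has immediate feedback, and considers the packages in index order. Suppose it reaches $j$ with $u$ agents in epoch $t+1$ of the phase, where $0\le t<\ell$. Let $\kappa=k-t-1\ge3k/4$ and
\[
D=\Delta(T_{j+1}\cdots T_nW_\kappa)(u),
\]
where the composition is empty for $j\ge n$. By (\ref{eq:median}), $\Delta W_\kappa(u)\le D\le\Delta W_{\kappa+1}(u)$. The fleet chooses the \emph{intensity} $x=x_j^+$ if $z_j>D$, and $x=x_j^-$ otherwise. It is credited $xw_j$ and loses an agent with probability $xq_j$.

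The fleet \emph{stops} and retires all its agents if its losses exceed $(t+1)\lambda^++\eta s/20$ during epoch $t+1$, or are below $(t+1)\lambda^--\eta s/20$ at the end of that epoch. Until then its losses can be coupled to lie between those for the fixed intensities $x^-$ and $x^+$, whose means are at most $0.3s$. By (\ref{eq:chernoff}), it stops with probability at most $4\ell e^{-\eta^2s/400}\le1/k$.

Before a stop,
\[
\kappa\lambda-0.3\eta s\le u\le(\kappa+1)\lambda+0.3\eta s .
\]
Since $\kappa\lambda\ge3s/4$, this gives $u\ge0.7s$ and
\begin{equation}\label{eq:band}
(\kappa+1)\lambda^-+1+\frac{\eta s}3\le u\le\kappa\lambda^+-\frac{\eta s}3 .
\end{equation}
Let $u^*$ be the final number of virtual agents. Either $u^*=0$ after a stop, or $0.7s\le u^*\le(k-\ell)\lambda+0.3\eta s$. In both cases $u^*\le0.8s$ and $u^*\le(1+\eta)(k-\ell)\lambda$.

\emph{Step 2: the virtual fleet is nearly optimal.}
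Track the credit plus the optimal reward-to-go from Lemma~\ref{lem:rec}. At package $j$, its expected decrease is
\begin{equation}\label{eq:drop}
q_jx_j^-(D-z_j)^++q_j(1-x_j^+)(z_j-D)^+ .
\end{equation}

If $x_j^->0$, then $z_j\ge z(\lambda^-)$. Apply the upper bound of Lemma~\ref{lem:marg} to $W_{\kappa+1}$ and the last index $i$ with $M_i<\lambda^-$, for which $z_{i+1}=z(\lambda^-)$. With (\ref{eq:chernoff}) and (\ref{eq:band}) we obtain
\[
D-z_j\le2k\varphi(\lambda)e^{-\eta^2s/27}.
\]
The weights $q_jx_j^-$ sum to $\ell\lambda^-\le s$ over the phase. So the first terms of (\ref{eq:drop}) total at most $\varphi(\lambda)$.

If $x_j^+<1$, then $M_j>\lambda^+$ and $z_j\le\varphi(\lambda)/\lambda$. By Lemma~\ref{lem:marg}, $z_j-D\le z_j\Pr(X_{\kappa,j}<u)$. Put $y=\kappa M_j-u$. By (\ref{eq:band}), $y\ge\eta s/3+\kappa(M_j-\lambda^+)$. Also $2\kappa M_j+y\le3(y+s)$ and $y/(y+s)\ge\eta/4$. Hence
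\[
\Pr(X_{\kappa,j}<u)\le2e^{-\eta y/12}\le2e^{-\eta^2s/36}e^{-\eta\kappa(M_j-\lambda^+)/12}.
\]
The weight $q_j(1-x_j^+)$ is the length of the part of $(M_{j-1},M_j]$ beyond $\lambda^+$. Comparing with an integral, the second terms of (\ref{eq:drop}) in one epoch total at most
\[
\frac{\varphi(\lambda)}{\lambda}\cdot\frac{24}{\eta\kappa}\,e^{-\eta^2s/36}.
\]
Over the phase they total at most $k^2e^{-\eta^2s/36}\varphi(\lambda)\le\varphi(\lambda)$.

A stop forfeits at most $W_k(s)\le k\varphi(\lambda)$ and has probability at most $1/k$. Altogether,
\begin{equation}\label{eq:virtual}
\E\big[\text{credit}+W_{k-\ell}(u^*)\big]\ge W_k(s)-3\varphi(\lambda).
\end{equation}

\emph{Step 3: following the virtual fleet without immediate feedback.}
For each pair $(j,\pm)$ with $x_j^\pm>0$, the dispatcher stores one bit. Initially it samples this bit with mean $x_j^\pm q_j$. Before each real epoch, it runs the entire virtual epoch. Whenever the virtual fleet chooses $x_j^\pm>0$, the stored bit of $(j,\pm)$ is consumed, and decides whether a virtual agent is lost. All intensities $x_j$ of the epoch are thus known before any real agent leaves. Intensities after a stop are zero.

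The dispatcher then selects each $j$ independently with probability $x_j$. It gives each selected non-dummy package to a uniformly random living agent, if there is one, and sorts the routes. After the epoch, it tosses a private failure coin for every selected package that was not attempted. Each consumed bit is replaced by a new bit, equal to $1$ exactly when the package was selected and its real attempt or private coin failed.

For each pair, the successive bits are independent with mean $x_j^\pm q_j$, and different pairs are independent. The virtual fleet reads each bit at most once, so it has the law analyzed above. Fix an epoch boundary, and let $Y$ be the sum of the stored bits. These bits have not been read, so they are independent of the virtual history, and $\E Y=\lambda^-+\lambda^+=2\lambda$. Every real failure creates a bit equal to $1$, which either has caused a virtual loss or is still stored. So the number $v$ of living real agents satisfies $v\ge u-Y$.

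By Markov's inequality, the probability that an epoch starts before a stop but with $v<s/2$ is at most $\Pr(Y>0.2s)\le10/k$. If $v\ge s/2$, then given the past, each non-dummy package $j$ is attempted with probability at least
\[
x_j(1-\lambda^+/v)\ge x_j(1-3/k).
\]
An epoch's credit is at most $\varphi(\lambda^+)\le1.1\varphi(\lambda)$. Hence over the phase, the expected real reward falls short of the expected credit by at most $\ell(13/k)\varphi(\lambda^+)=O(\varphi(\lambda))$.

At the end, retain $s'=(u^*-Y)^+$ agents. If $u^*>0$, concavity gives $W_{k-\ell}(s')\ge(1-Y/u^*)W_{k-\ell}(u^*)$. The expected loss from this step is at most $2\lambda\cdot k\varphi(\lambda)/(0.7s)\le3\varphi(\lambda)$. Together with (\ref{eq:virtual}) and $s'\le u^*$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ such that, for every instance of RMPD with $K\ge2$, a randomized policy with expected reward at least
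\[
\Big(1-\frac{C\ln K}{K}\Big)W_K(m)
\]
can be computed in $O(n\log n+nmK)$ arithmetic operations. Conversely, for every sufficiently large $K$ there is an instance with
\[
V_K(m)\le\Big(1-\frac{\ln K}{4K}\Big)W_K(m).
\]
\end{theorem}
\begin{proof}
Tabulate the recursion of Lemma~\ref{lem:rec}, which takes $O(nmK)$ operations after sorting. Starting from $(s,k)=(m,K)$, run phases of Lemma~\ref{lem:phase} while $s\ge1$ and $\eta(s,k)\le1/10$. Then finish with Lemma~\ref{lem:few} if any agent is retained.

Each phase multiplies both $s$ and $k$ by at most $0.8$, so there are $O(\log K)$ phases. Every phase starts with $s\ge8$, and $\ln(sK)/\sqrt s$ is decreasing in that range. Hence $\eta$ grows by a factor of at least $1.25^{1/4}$ from one phase to the next, and its values over all phases sum to $O(1)$. Every state reached therefore has $s/k\le\Lambda\prod(1+\eta)=O(\Lambda)$, and so $\varphi(s/k)=O(\varphi(\Lambda))$.

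When the phases end, $s=0$, or $k<1000$, or $s<10^6\ln(sK)$. In each case $\min(s,k)=O(\log K)$. Summing the losses in Lemmas~\ref{lem:phase} and~\ref{lem:few}, the policy earns at least $W_K(m)-O(\log K)\varphi(\Lambda)$. By Lemma~\ref{lem:fluid}, $\varphi(\Lambda)\le4W_K(m)/K$, which proves the first claim.

For the converse, take $m=K^2$, $\theta=0$, and $n$ identical packages with $\rho_j^2=e^{-K/n}$ and $r_j=q_j/\rho_j$. Then $z_j=1$, so the expected reward is the expected number of failures. As $n\to\infty$, the mean and variance of $X_{K,n}$ tend to $K^2$. For large $n$, therefore,
\[
W_K(m)=\E\min(m,X_{K,n})\ge K^2-2K .
\]

By Jensen's inequality, any plan for $s$ agents leaves in expectation at least $se^{-K/s}=Kg(s/K)$ survivors, where $g(y)=ye^{-1/y}$ and $g(0)=0$. The function $g$ is increasing and convex. So under any RMPD policy, the expected number of survivors after $h$ epochs is at least $Ky_h$, where $y_0=K$ and $y_{h+1}=g(y_h)$.

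For $y\ge1$ we have $g(y)\ge y-1+1/(3y)$. By induction, $y_h-(K-h)$ increases from $0$ to $y_K$ as $h$ runs from $0$ to $K$. Summing its increments gives
\[
y_K\ge\sum_{i=1}^K\frac1{3(i+y_K)}\ge\frac13\ln\frac K{1+y_K}.
\]
Thus $y_K\ge(1/3-o(1))\ln K$. Since $V_K(m)\le K^2-Ky_K$, the second claim follows.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

We extended risk-aware package delivery over multiple epochs from one agent to a fleet of identical agents. Exact optimization becomes NP-hard, but any fixed accuracy can be reached in $O(n\log n)$ arithmetic operations for every fleet size and horizon. We also showed that reacting to failures only between epochs costs a $\Theta(\log K/K)$ fraction of the reward in the worst case. We did not optimize the dependence on $\eps$ or the constants, and both are large. Our proofs use the fact that the same packages are offered in every epoch. Package sets that change over a long horizon, and agents with different reliabilities, are natural next problems.

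\end{document}
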